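# Two Sizes or Many: The Approximation Threshold of Private Bucketization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucketization protects a table of $n$ records by grouping them so that no sensitive value exceeds its own frequency threshold in any group. Wang, Wang, Fu and Wong minimize the information loss exactly when the buckets have two distinct sizes, and give a heuristic for the general problem. This paper treats the general problem in two parts. The first part shows that, for fixed $q$, allowing only $q$ sizes costs a factor $n^{\Theta(1/q)}$ in the worst case, and that allowing polylogarithmically many sizes costs a factor $O(\log n\log\log n)$. This yields the ratio $O(n^\epsilon)$ in polynomial time for every $\epsilon>0$, and the ratio $O(\log n\log\log n)$ in quasi-polynomial time, with no threshold violated. The second part shows that the problem is NP-hard and that, under the Exponential Time Hypothesis, the latter ratio is optimal up to a factor $O((\log\log n)^3)$.

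## 1. Introduction

A data publisher can limit what is inferred about an individual by grouping records into buckets and releasing only the multiset of sensitive values in each bucket. Large buckets give better protection, and small buckets retain more information. When values differ in sensitivity, a good solution may need several bucket sizes, as the following example shows.

**Example 1.** A table has 200,000 records: one with HIV, 100 with Cancer, and the rest with Flu. The allowed frequencies in a bucket are $1/1000$, $1/100$ and $1$, respectively. A bucket of size $S$ incurs the loss $(S-1)^2$. Using one bucket of size 1000, 100 buckets of size 100, and singletons gives the loss 1,978,101.

Suppose only two sizes are allowed. One must be at least 1000. If the other is below 100, the Cancer records force at least 10,000 records into buckets of size at least 1000. Otherwise every record is in a bucket of size at least 100. In both cases the loss is more than five times as large.

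### 1.1 Two Sizes vs Many

The following problem is due to Wang, Wang, Fu and Wong [12, 13]. A table $T$ has $n$ records, of which $o_i\ge1$ have the sensitive value $x_i$. Each $x_i$ has a rational threshold $f'_i\in[o_i/n,1]$.

**Definition 1 (Optimal bucket setting).** A bucket is *private* if every $x_i$ has frequency at most $f'_i$ in it. A *bucket setting* is a multiset of bucket sizes. It is *valid* if $T$ can be partitioned into private buckets of these sizes. Its *loss* is the sum of $(S-1)^2$ over its sizes $S$. $OPT$ is the minimum loss of a valid setting, and $OPT_q$ is the minimum over valid settings with at most $q$ distinct sizes.

The main algorithmic result of [12] (Theorems 3 and 4 there) finds an optimal two-size setting. For the general problem, [12] uses a recursive heuristic and, on small domains, an integer program. The evidence that two sizes come close to $OPT$ is experimental.

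### 1.2 Contributions

The first part of this paper gives guarantees against the unrestricted optimum.

- (Sections 2, 4 and 5.1) For every $q\ge3$ and every table,
$$OPT_q\le O(n^{9/(q-2)}\log^8 n)\cdot OPT.$$
An exponent of order $1/q$ is necessary. In particular, the optimal two-size setting can be worse than $OPT$ by a factor $\Omega(n^{1/5})$, whereas every ratio $O(n^\epsilon)$ is attainable in polynomial time.
- (Sections 5.2 and 5.3) With $q=(\log n)^{O(1)}$,
$$OPT_q\le O(\log n\log\log n)\cdot OPT.$$
This ratio is attainable in quasi-polynomial time, that is, in time $2^{(\log n)^{O(1)}}$.

The second part shows that little more is possible.

- (Section 6) Computing $OPT$ is NP-hard. No quasi-polynomial algorithm has ratio $O(\log^{1-\epsilon}n)$ unless NP has quasi-polynomial algorithms. None has ratio $o(\log n/(\log\log n)^2)$ unless the Exponential Time Hypothesis (ETH) fails.

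### 1.3 Related Work

Bucketization with a uniform threshold, as in $\ell$-diversity [11], was studied in [14]. Value-dependent thresholds also appear in $\beta$-likeness [5]. The hardness results for $\ell$-diversity and $t$-closeness in [10, 15] concern the cost of suppressing non-sensitive attributes, so they do not apply to a loss that depends only on bucket sizes. We know of no earlier approximation guarantee or hardness result for Definition 1.

Several of our tools adapt known ideas. Lemma 2 is an outlier removal argument in the spirit of Dunagan and Vempala [7], and it uses a shift inequality familiar from Gaussian measures on lattices [1]. Related bounds underlie Cayley graph sparsification [2, 3], where [3] also combines volume with symmetry. The use of a projection with small diagonal in Lemma 9 follows analyses of row sampling such as [6]. Section 6.3 uses expanders much as sparse recovery does [4].

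## 2. Analyzing Few-Size Bucket Settings

The next theorem extends Example 1 to any number of sizes.

**Theorem 1 (Lower bound for $q$ sizes).** For every $q\ge1$ there are arbitrarily large tables with $OPT>0$ and
$$OPT_q\ge \frac{n^{1/(2q+1)}}{8(q+1)}\,OPT.$$

*Proof.* Fix an integer $t\ge2$. For $1\le j\le q+1$, let $f'_j=t^{-j}$ and $o_j=t^{2(q+1-j)}$. Add records of one further value, with threshold 1, until $n=\sum_{j\le q+1} o_jt^j\le2t^{2q+1}$. Giving each record of $x_j$ its own bucket of size $t^j$ shows that $OPT\le(q+1)t^{2q+2}$.

A setting with $q$ sizes misses one of the intervals $[t^j,t^{j+1})$. The buckets containing $x_j$ then have size at least $t^{j+1}$, and their total size is at least $o_jt^j$. Their loss is at least $t^{j+1}o_jt^j/4=t^{2q+3}/4$. ∎

## 3. Problem Statement

We want to turn an optimal bucketization into one with few sizes. Rounding the sizes does not suffice, because a threshold may leave no slack. For example, if $f'_i=o_i/n=1/100$, every size must be a multiple of 100.

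### 3.1 Preliminaries

Table 1 collects the notation. Logarithms have base 2. In Sections 4 and 5, hidden constants are absolute and $n$ exceeds an absolute constant. For smaller $n$, either one bucket or $n$ singletons is within a constant factor of $OPT$.

| Symbol | Meaning |
|---|---|
| $S(g)$ | size of the bucket $g$ |
| $y_i(g)$ | number of records of $x_i$ in $g$ |
| $Cost(G)$ | $\sum_{g\in G}S(g)^2$ |
| $\mathrm{avg}_C\,h$ | average of a function $h$ over a set $C$ of buckets |
| $\langle w,h\rangle$ | $\sum_{g\in C}w(g)h(g)$ |
| $\lfloor\xi\rceil$, $\{\xi\}$ | $\lfloor\xi+1/2\rfloor$ and $\xi-\lfloor\xi\rfloor$ |
| $\Vert\xi\Vert$ | distance from $\xi$ to the nearest integer |
| $r_i(g)$, $e_i(g)$ | $\lfloor f'_iS(g)\rceil$ and $f'_iS(g)-r_i(g)$ |

*Table 1: Notation*

We use two standard tail bounds.

- *Hoeffding* [9]. The mean of $P$ independent variables with values in an interval of length $R$ deviates from its expectation by $\xi$ or more, in a given direction, with probability at most $\exp(-2P\xi^2/R^2)$. This also holds for sampling without replacement.
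- *Bernstein.* A sum of independent centered variables, bounded in absolute value by $R$ and of total variance at most $V$, exceeds $\xi$ in absolute value with probability at most $2\exp(-\xi^2/(2V+2R\xi/3))$.

### 3.2 Privacy and Loss

A union of private buckets is private. For buckets of size at least 2, the cost is between the loss and four times the loss. Every private bucket satisfies
$$f'_iS-y_i\ \ge\ \{f'_iS\}\ \ge\ e_i^2. \tag{1}$$

We may assume that each $f'_i$ is a multiple of $1/n^2$. Indeed, first round $f'_i$ down to a fraction with denominator at most $n$, and then round it up to a multiple of $1/n^2$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so no $\lfloor f'_iS\rfloor$ with $S\le n$ changes.

## 4. Validating Multi-Size Bucket Settings

This section builds new private buckets from fractions of old ones. Section 4.1 reduces validity to a fractional assignment. Section 4.2 finds large sets of buckets whose rounding errors behave linearly. Section 4.3 shows how to mix such buckets.

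### 4.1 Fractional Assignment

**Lemma 1 (Validating a bucket setting).** Positive integers $S_1,\dots,S_H$ form a valid setting if and only if there are real numbers $Y_{ih}$ with
$$0\le Y_{ih}\le\lfloor f'_iS_h\rfloor,\qquad \sum_iY_{ih}=S_h,\qquad\sum_hY_{ih}=o_i.$$
This can be tested, and a record assignment found, in polynomial time.

*Proof.* These are the constraints of a bipartite flow with integer supplies, demands and capacities. If they are feasible, a maximum flow computation finds an integer solution. ∎

We also apply Lemma 1 to subsets of the records.

### 4.2 Cores

Let $\kappa$ be an integer with $16\le\kappa\le n^2$, and put $K=4\kappa^3$. Let $G$ be a set of private buckets. Give each $g\in G$ the vector $z(g)=(1,S(g),D(g))$, where the *tag* $D(g)$ is an integer in $[0,n^3]$. The tag is zero until Section 5.2.

**Definition 2.** A set $C\subseteq G$ is a *core* if, for every $\theta\in\mathbb R^3$,
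$$\mathrm{avg}_C\Vert\theta\cdot z\Vert^2\le1/\kappa\quad\Longrightarrow\quad\Vert\theta\cdot z(g)\Vert<1/8\ \text{ for all }g\in C.$$
The empty set counts as a core.

**Lemma 2 (Existence of a large core).** There is an absolute constant $c_0\ge1$ such that $G$ has a core $C$ with $|G\setminus C|\le c_0|G|\log n/\kappa$.

*Proof.* For $C\subseteq G$ and $\theta$ in the torus $\mathbb R^3/\mathbb Z^3$, define
$$Q_C(\theta)=\frac{\kappa}{|G|}\sum_{g\in C}\Vert\theta\cdot z(g)\Vert^2,\qquad Z(C)=\int e^{-Q_C(\theta)}\,d\theta\le1.$$
We have $Q_G\le1$ on $[0,1/(3n^4)]^3$, so $Z(G)\ge e^{-1}(3n^4)^{-3}$.

Suppose $C$ is not a core. Then there are $\beta$ and $g\in C$ with $Q_C(\beta)\le1$ and $\Vert\beta\cdot z(g)\Vert\ge1/8$. The inequality $\Vert\xi+\zeta\Vert^2+\Vert\xi-\zeta\Vert^2\le2\Vert\xi\Vert^2+2\Vert\zeta\Vert^2$ and convexity give
$$e^{-Q_C(\theta+\beta)}+e^{-Q_C(\theta-\beta)}\ge2e^{-1}e^{-Q_C(\theta)}.$$
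Let $\mu$ be the probability measure with density $e^{-Q_C}/Z(C)$, and let $B=\{\theta:\Vert\theta\cdot z(g)\Vert<1/16\}$. Both $B+\beta$ and $B-\beta$ are disjoint from $B$. Integrating the last inequality over $B$ gives $1-\mu(B)\ge\mu(B)/e$, so $1-\mu(B)>1/4$. By Jensen's inequality,
$$\frac{Z(C\setminus\{g\})}{Z(C)}=E_\mu\exp\Big(\frac{\kappa}{|G|}\Vert\theta\cdot z(g)\Vert^2\Big)\ge\exp\Big(\frac{\kappa}{1024|G|}\Big).$$
Start from $G$ and remove such buckets one at a time. Since $Z$ never exceeds 1, the process stops after $O(|G|\log n/\kappa)$ removals. ∎

Fix a nonempty core $C$. For $\theta\in\mathbb R^3$, consider the function $e_\theta=\theta\cdot z-\lfloor\theta\cdot z\rceil$ on $C$. Call it a *generator* if $\mathrm{avg}_C\,e_\theta^2\le1/K$. Let $L\subseteq\mathbb R^C$ be the span of the generators, and let $\Pi$ be the orthogonal projection onto $L$. Taking $\theta$ near zero shows that $1,S,D\in L$.

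**Lemma 3 (Structure of a core).** We have $\dim L\le\kappa$, every entry of $\Pi$ is at most $\kappa/|C|$ in absolute value, and
$$\max_C\ell^2\le\kappa\,\mathrm{avg}_C\,\ell^2\qquad\text{for all }\ell\in L. \tag{2}$$

*Proof.* First, every generator satisfies $|e_\theta|\le1/(8\kappa)$. Otherwise there are $g$ and a positive integer $j\le\kappa$ with $1/8\le j|e_\theta(g)|\le1/2$. Then $\Vert j\theta\cdot z(g)\Vert\ge1/8$, while $\mathrm{avg}_C\Vert j\theta\cdot z\Vert^2\le\kappa^2/K\le1/\kappa$. This contradicts Definition 2.

Let $L'$ be spanned by at most $2\kappa$ generators. Take a nonzero $\ell\in L'$, scaled so that $\max|\ell|=|\ell(g)|=1/4$. Write $\ell$ as a combination of these generators, and round its coefficients to the nearest integers to get $\ell'$. Then
$$\max|\ell-\ell'|\le\tfrac18,\qquad \big(\mathrm{avg}_C(\ell-\ell')^2\big)^{1/2}\le\frac{\kappa}{\sqrt K}=\frac1{2\sqrt\kappa}.$$
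The function $\ell'$ equals $\theta'\cdot z$ modulo 1 for some $\theta'$, and $1/8\le|\ell'(g)|\le3/8$. Definition 2 therefore gives $\mathrm{avg}_C\,\ell'^2>1/\kappa$. By the triangle inequality, $\mathrm{avg}_C\,\ell^2\ge1/(4\kappa)$. This proves (2) on $L'$.

Apply (2) to column $g$ of the projection $\Pi'$ onto $L'$. This column has squared length $\Pi'_{gg}$, so $\Pi'_{gg}\le\kappa/|C|$. Taking the trace gives $\dim L'\le\kappa$. Hence no $\kappa+1$ generators are independent, and we may take $L'=L$. Finally, $|\Pi_{gh}|\le(\Pi_{gg}\Pi_{hh})^{1/2}$. ∎

### 4.3 Record Blending

A *blend* is a vector $w\in\mathbb R_{\ge0}^C$. It describes a fractional bucket of size $\langle w,S\rangle$ holding $\langle w,y_i\rangle$ records of $x_i$.

Call $x_i$ *rigid* on $C$ if $\mathrm{avg}_C\,e_i^2\le1/K$. In this case $e_i$ is a generator, so $r_i=f'_iS-e_i\in L$. Call $w\in\mathbb R^C$ *aligned* if $\langle w,S\rangle$ is an integer and $\langle w,r_i\rangle$ is an integer for every rigid $x_i$. Integer combinations of aligned vectors are aligned. If $\Pi w=\Pi\nu$ for an integer vector $\nu$, then $w$ is aligned.

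The next lemma shows that a well-spread aligned blend respects the capacities in Lemma 1.

**Lemma 4 (Validating a blend).** Let $w$ be aligned, with $w\ge a/|C|$ in every coordinate. Then
$$\langle w,y_i\rangle\le\lfloor f'_i\langle w,S\rangle\rfloor \tag{3}$$
holds for every rigid $x_i$ if $a\ge4\kappa$, and for every $x_i$ if $a\ge K$.

*Proof.* Let $x_i$ be rigid, and let $X$ be the total weight that $w$ puts on buckets with $e_i<0$. The capacity $\lfloor f'_iS\rfloor$ is $r_i-1$ on these buckets and $r_i$ on the others. Hence $\langle w,y_i\rangle\le\langle w,r_i\rangle-X$. Since $\langle w,r_i\rangle$ is an integer, it suffices to show that $\lfloor\langle w,e_i\rangle\rfloor\ge-X$.

If $X\ge2$, then $\lfloor\langle w,e_i\rangle\rfloor\ge-X/2-1\ge-X$. Suppose $X<2$. Equation (2) implies $\max|e_i|\le\kappa\,\mathrm{avg}_C|e_i|$, so
$$\langle w,e_i\rangle\ge\langle w,|e_i|\rangle-2X\max|e_i|\ge(a-4\kappa)\,\mathrm{avg}_C|e_i|\ge0.$$

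If $x_i$ is not rigid and $a\ge K$, then (1) gives $\langle w,f'_iS-y_i\rangle\ge a\,\mathrm{avg}_C\,e_i^2\ge1$, which implies (3). ∎

**Lemma 5 (Rounding a blend).** For every $v\in\mathbb R^C$ there is an aligned $v'$ with $\max|v-v'|\le\kappa^2/(2|C|)$.

*Proof.* Choose at most $\kappa$ columns $\pi_j$ of $\Pi$ that form a basis of $L$, and write $\Pi v=\sum_j c_j\pi_j$. Put $v'=v+\sum_j(\lfloor c_j\rceil-c_j)\pi_j$. Then $\Pi v'=\sum_j\lfloor c_j\rceil\pi_j$ is the projection of an integer vector. Lemma 3 bounds $v-v'$. ∎

**Lemma 6 (Splitting a leftover).** Suppose the sizes in $C$ lie in $[s,3s)$. Let $w$ be aligned, with $\phi/2\le w\le3\phi/2$ and $\phi|C|\ge4K$. Then $w$ is a sum of aligned blends that satisfy (3) for all $i$, have size at least $s$, and have total cost $O(K\phi)\,Cost(C)$.

*Proof.* Let $H=\lfloor\phi|C|/(4K)\rfloor$, so that $2K\le|C|w/H\le12K$. Put $v_0=0$ and $v_H=w$. For $0<h<H$, obtain $v_h$ from $hw/H$ by Lemma 5. Each difference $v_h-v_{h-1}$ is aligned and lies between $K/|C|$ and $13K/|C|$, so Lemma 4 applies. Each has size between $s$ and $39Ks$, and their total size is $O(\phi|C|s)$. ∎

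## 5. Finding Near-Optimal Bucket Settings

To *regroup* a set of buckets is to partition its records into private buckets. Section 5.1 regroups with one new size per scale. Section 5.2 spends more sizes to obtain much smaller buckets.

### 5.1 Settings with $q$ Sizes

**Lemma 7 (One size per scale).** Suppose $\kappa\ge2c_0\log n$ and the sizes in $G$ lie in $[s,3s)$. Then $G$ can be regrouped into *main* buckets of one common size $O(\kappa^8s)$, and *side* buckets of size at least $s$ and total cost $O(\log n/\kappa)\,Cost(G)$.

*Proof.* Take the core $C$ of Lemma 2, and make $G\setminus C$ side buckets. If $|C|<\kappa^8$, merge $C$ into one main bucket.

Otherwise put $\phi=\kappa^{-4}$ and $b=\lfloor|C|/\kappa^6\rfloor$. Round the constant vector $(1-\phi)/b$ to an aligned $u$ by Lemma 5. Then $K\le|C|u\le3\kappa^6$, so $u$ satisfies (3) for all $i$. Use $b$ copies of $u$ as the main buckets.

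The leftover $1-bu$ is aligned and differs from $\phi$ by at most $b\kappa^2/(2|C|)\le\phi/2$. Also $\phi|C|\ge\kappa^4\ge4K$. Lemma 6 splits the leftover into side blends of cost $O(1/\kappa)\,Cost(C)$. All the blends together sum to 1, so Lemma 1 turns them into private buckets of the same sizes. ∎

**Lemma 8 (Regrouping into few sizes).** For $q\ge3$, any set of disjoint private buckets from $T$ can be regrouped into at most $q-1$ distinct sizes, with the cost multiplied by $O(n^{9/(q-2)}\log^8n)$.

*Proof.* Let $t=n^{1/(q-2)}$ and $\kappa=\lceil ct\log n\rceil$ for a large constant $c$. Initially all buckets are *active*. We perform steps $j=1,\dots,q-1$, maintaining that after step $j$ every active bucket has size at least $t^j$.

In step $j$, put $s=t^j$ and take out the active buckets of size less than $s$. Let $\gamma_j$ be their cost. Each has size at least $s/t$, so their total size is at most $t\gamma_j/s$.

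If this total is below $s$, merge them into one final bucket, of cost at most $t\gamma_j$. Otherwise merge them greedily into buckets with sizes in $[s,3s)$, of cost at most $3t\gamma_j$, and apply Lemma 7. The main buckets become final and cost $O(\kappa^8t\gamma_j)$. The side buckets become active and cost at most $\gamma_j/2$, by the choice of $c$.

Step $j$ lowers the active cost by at least $\gamma_j/2$. Thus $\sum_j\gamma_j$ is at most twice the initial cost. Each step creates at most one final size, and nothing remains active at the end because $t^{q-1}>n$. The cost grows by a factor $O(\kappa^8t)=O(t^9\log^8n)$. ∎

**Theorem 2 (Upper bound for $q$ sizes).** For every table and every $q\ge3$,
$$OPT_q\le O(n^{9/(q-2)}\log^8n)\cdot OPT.$$

*Proof.* Keep the singletons of an optimal bucketization. Apply Lemma 8 to its other buckets, which cost at most $4\,OPT$. ∎

### 5.2 Settings with Polylogarithmically Many Sizes

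Lemma 4 needs large blends only for values that are not rigid. We now handle those values by sampling actual buckets, and we absorb the sampling error in a small reserve. In this subsection,
$$\kappa=\lceil2c_0\log n\rceil,\qquad a=\lceil3000\,\kappa\ln\kappa\rceil.$$

**Lemma 9 (Regrouping by sampling).** Suppose the sizes in $G$ lie in $[s,2s)$, and $f'_is\ge1$ for every value occurring in $G$. Then $G$ can be regrouped into main buckets with at most $\kappa^{200}$ distinct sizes, each at most $2as$, and side buckets of total cost $O(\kappa^{-9})\,Cost(G)$.

*Proof.* If $|G|\le\kappa^{200}$, keep $G$ as the main buckets. Otherwise ignore the values absent from $G$, and put
$$\epsilon=\kappa^{-9},\quad\phi=\kappa^{-12},\quad\delta=\kappa^{-61},\quad\eta=\kappa^{-70},\quad A=\kappa^{26},\quad P=\kappa^{124}.$$
Call $x_i$ *flexible* if it occurs in more than $\epsilon|G|/2$ buckets and $\mathrm{avg}_G\,e_i^2>\epsilon/K$. We build a fractional assignment in six steps.

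**Step 1: the reserve.** Choose $\rho=\lceil\delta|G|\rceil$ disjoint random groups of $A$ buckets each. For a flexible $x_i$, both $e_i^2$ and the indicator of $y_i\ge1$ take values in $[0,1]$ and have mean at least $\epsilon/K$. By Hoeffding's bound, the sum of either function over a given group is at least $A\epsilon/(2K)\ge1$, except with probability $\exp(-\kappa^2/32)$. There are at most $2n^2$ such events, so we can fix groups for which all these sums are at least 1.

Merge each group into a *reserve* bucket. It contains a record of every flexible value, and by (1) its count of that value is at least one below capacity. The reserve buckets are side buckets. They cost at most $\rho(2As)^2=O(\kappa^{-9})\,Cost(G)$.

**Step 2: the cores.** For a flexible $x_i$, define
$$p_i(g)=\begin{cases}1-\{f'_iS(g)\}&\text{if }y_i(g)\ge1,\\0&\text{otherwise.}\end{cases}$$
Privacy and the assumption $f'_iS\ge1$ give
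$$0\le p_i\le1-\{f'_iS\},\qquad0\le y_i-p_i\le f'_iS-1. \tag{4}$$
For all other values put $p_i=0$. Use the tag $D=n^2\sum_ip_i$, which is an integer in $[0,n^3]$.

While at least $2\epsilon|G|$ buckets outside the reserve remain, use Lemma 2 to extract a core containing at least half of them. The buckets left at the end are side buckets, of cost $O(\epsilon)\,Cost(G)$.

Each core $C$ has $|C|\ge\epsilon|G|\ge\kappa^{191}$, and there are at most $\kappa^9$ cores. A value that is not flexible is either rigid on $C$ or absent from at least half of its buckets. Steps 3–5 are performed on each core.

**Step 3: spreading one sample.** Draw $a$ buckets from $C$ independently and uniformly, and let $\nu$ be the vector of their multiplicities. Put $W=|C|\Pi\nu$. By Lemma 3 and $\Pi1=1$, each $W(g)$ is a sum of $a$ independent terms with mean 1, absolute value at most $\kappa$, and second moment $|C|\Pi_{gg}\le\kappa$. Bernstein's bound gives
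$$\Pr[\,|W(g)-a|>a/4\,]\le2e^{-a/(40\kappa)}\le\eta.$$
Let $R(g)=W(g)-a$ if $|W(g)-a|>a/4$, and $R(g)=0$ otherwise. Then
$$|R(g)|\le2a\kappa,\qquad E|R(g)|\le2a\kappa\eta,\qquad\max|\Pi R|\le\kappa\,\mathrm{avg}_C|R|.$$
Define $w=(W-R+\Pi R)/|C|$, so that $\Pi w=\Pi\nu$. Call the sample *good* if $\max|\Pi R|\le a/4$. By Markov's inequality, it is bad with probability at most $8\kappa^2\eta$. For a good sample, $w$ is aligned and
$$a/2\le|C|w\le3a/2,\qquad\langle w,1\rangle=a,\qquad\langle w,S\rangle=\langle\nu,S\rangle\le2as.$$

**Step 4: the bucket of a good sample.** Give this bucket the size $\langle w,S\rangle$ and the contents
$$Y_i=\langle w,y_i\rangle+d_i,\qquad\text{where }d_i=\langle\nu-w,p_i\rangle.$$
Since $D\in L$ and $\Pi(\nu-w)=0$, we have $\sum_id_i=0$. So the contents add up to the size.

For a flexible value, $Y_i=\langle w,y_i-p_i\rangle+\langle\nu,p_i\rangle\ge0$. By (4),
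$$Y_i\le f'_i\langle\nu,S\rangle-a+a-\langle\nu,\{f'_iS\}\rangle=\langle\nu,\lfloor f'_iS\rfloor\rangle\le\lfloor f'_i\langle w,S\rangle\rfloor.$$
For any other value, $d_i=0$. If it is rigid, Lemma 4 gives (3). Otherwise $f'_iS-y_i\ge1$ on at least half of $C$. Then $\langle w,f'_iS-y_i\rangle\ge a/4\ge1$, and (3) holds again.

**Step 5: repeating a few samples.** For a bad sample, reset $w$ and all $d_i$ to zero. Before this reset, $|C|w(g)$ is at most $4a\kappa^2$ in absolute value, and its mean is within $4a\kappa^2\eta$ of $a$. After the reset, its mean is therefore within $36a\kappa^4\eta\le\delta a/2$ of $a$.

The variable $\langle\nu,p_i\rangle$ lies in $[0,a]$ and has mean $a\,\mathrm{avg}_C\,p_i$. Discarding bad samples changes this mean by at most $8a\kappa^2\eta$. It follows that $|E\,d_i|\le44a\kappa^4\eta\le\delta a/2$. Also $|d_i|\le a$.

Draw $P$ independent samples. By Hoeffding's bound, the empirical mean of any one $|C|w(g)$ or $d_i$ deviates by more than $\delta a/2$ with probability at most $2\exp(-\kappa^2/8)$. There are at most $2n$ such means. We can therefore fix samples for which every $|C|w(g)$ averages to within $\delta a$ of $a$, and every $d_i$ averages to within $\delta a$ of zero.

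For each good sample, create $b=\lfloor(1-\phi)|C|/(aP)\rfloor$ main buckets as in Step 4. Since $aP\le\delta|C|$, the leftover $1-b\sum w$ is within $2\delta$ of $\phi$ in every coordinate. It is aligned, so Lemma 6 splits it into side blends of cost $O(K\phi)\,Cost(C)=O(\kappa^{-9})\,Cost(C)$.

**Step 6: restoring the totals.** Let $\bar d_i$ be the sum of $d_i$ over all main buckets of all cores. The assignment built so far uses $\bar d_i$ more records of $x_i$ than $G$ has. Here $\bar d_i=0$ unless $x_i$ is flexible, and $\sum_i\bar d_i=0$. Each core contributes at most $bP\delta a\le\delta|C|$ to $|\bar d_i|$, so $|\bar d_i|\le\rho$.

Subtract $\bar d_i/\rho$ from the count of $x_i$ in each reserve bucket. Sizes do not change, and by Step 1 every count stays between zero and its capacity. The totals are now exact, so Lemma 1 applies. The main buckets have at most $\kappa^9P\le\kappa^{200}$ distinct sizes. ∎

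**Theorem 3 (Near-logarithmic ratio).** There is $q=O(\log^{201}n)$ such that every table satisfies
$$OPT_q\le O(\log n\log\log n)\cdot OPT.$$

*Proof.* Keep the singletons of an optimal bucketization. Divide the other buckets into $O(\log n)$ classes with sizes in $[s/2,s)$, where $s$ is a power of two. Every value occurring in a class has $f'_is\ge1$.

Merge the buckets of each class in pairs, keeping an unpaired bucket unchanged. The total cost is now $O(OPT)$. Apply Lemma 9 to the merged buckets of each class. The main buckets have $O(\kappa^{200}\log n)$ sizes and cost $O(a)\,OPT$.

The side buckets cost $O(\kappa^{-9})\,OPT$ in total. Lemma 8, with $\lceil\log n\rceil+2$ in place of $q$, regroups them into $O(\log n)$ sizes at cost $O(OPT)$. ∎

### 5.3 Algorithm

The regroupings above serve only the analysis. The algorithm does not need to know an optimal solution.

> **Algorithm 1: FewSizeBucketing$(T,F',q)$**
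> 1. Enumerate the settings with at most $q$ distinct sizes and total size $n$.
> 2. Test each setting by Lemma 1.
> 3. Return a valid setting of minimum loss, with its record assignment.

There are at most $(n+1)^{2q}$ settings, so the running time is $n^{O(q)}$. Theorems 2 and 3 give the next corollary.

**Corollary 1.** Algorithm 1 attains the ratio $O(n^\epsilon)$ in polynomial time for every fixed $\epsilon>0$, and the ratio $O(\log n\log\log n)$ in quasi-polynomial time.

## 6. Hardness of Multi-Size Bucket Settings

Section 6.1 shows that thresholds can express a decomposition problem for vectors. Sections 6.2 and 6.3 apply this to exact and approximate solutions. All tables are written out record by record.

### 6.1 Encoding Vectors as Bucket Sizes

Let $u=(u_0,\dots,u_d)$ be a nonnegative integer vector, with $d\ge1$ and $u_d\ge1$. A *constraint* is a pair $(\ell,c)$ with $\ell\in\mathbb Z^{d+1}$ and $c$ a nonnegative integer.

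A *decomposition* is a multiset of nonzero, nonnegative integer vectors, called *parts*, that sum to $u$ and obey every constraint $(\ell,c)$: at most $c$ parts $v$ have $\ell\cdot v<0$. The *level* of a part $v$ is $v_d$. The *weight* of a decomposition is the sum of its squared levels.

**Lemma 10 (Encoding).** Suppose there are $J$ constraints. Let $U\ge2$ be an integer that bounds $\sum_ju_j$ and all $|\ell_j|$, and put $B=8U^3$. In time polynomial in $(J+d+2)B^{d+1}$, we can either determine that no decomposition exists, or construct a table and an integer $\sigma$ such that:

1. $B^d\le n\le(J+d+2)B^{d+1}$;
2. the valid settings correspond exactly to the decompositions;
3. the loss of a setting, divided by $\sigma^2$, is within $1/4$ of the corresponding weight.

*Proof.* Write $s(v)=\sum_jv_jB^j$. We first describe decompositions as partitions of $s(u)$ into positive integers $s_g$ that satisfy conditions of the form
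$$\sum_g\lfloor\alpha s_g\rfloor\ge A. \tag{5}$$

For $1\le j\le d$, impose (5) with $\alpha=B^{-j}$ and $A=\lfloor s(u)/B^j\rfloor$. These conditions can hold only with equality. Together they say that the base-$B$ digit vectors of the $s_g$ sum to $u$.

For a constraint $(\ell,c)$, put $h_j=2U\ell_j+1$ and $\alpha=\sum_jh_jB^{-j-1}$. Let $0\le v\le u$ with $v\ne0$. Then $h\cdot v$ is a nonzero integer of absolute value at most $3U^3$, and it is negative exactly when $\ell\cdot v<0$. Expanding the product gives
$$\alpha s(v)=I(v)+\frac{h\cdot v}{B}+\xi,\qquad|\xi|\le\frac{6U^3}{B^2}<\frac1B,$$
where $I$ is a linear form with integer coefficients. Thus $\lfloor\alpha s(v)\rfloor$ is $I(v)-1$ if $\ell\cdot v<0$, and $I(v)$ otherwise. The constraint is therefore (5) with $A=I(u)-c$.

Adding an integer to $\alpha$, and the same multiple of $s(u)$ to $A$, does not change (5). So assume $0<\alpha\le1$. Drop the conditions with $A\le0$. If some condition has $A>\alpha s(u)$, there is no decomposition.

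Otherwise put $\lambda=J+d+2$ and $n=\lambda s(u)$. The table contains:

- $s(u)$ records of a value with threshold $1/\lambda$;
- for each condition (5), $A$ records of a new value with threshold $\alpha/\lambda$;
- a filler value with threshold 1 on all remaining records.

The first value forces every bucket size to have the form $\lambda s_g$. The values of the second kind then force (5). Conversely, if (5) holds, each non-filler value can be placed within its capacities. It takes at most $s_g$ places in bucket $g$, and there are fewer than $\lambda$ such values. The filler completes the buckets. This proves items 1 and 2.

Let $\sigma=\lambda B^d$. A part $v$ corresponds to the size $S=\lambda s(v)$, and $|(S-1)/\sigma-v_d|\le1/(8U^2)$. There are at most $U$ parts, and their levels sum to at most $U$. The error in item 3 is thus at most $1/(4U)+1/(64U^3)<1/4$. ∎

### 6.2 Exact Solutions

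**Theorem 4 (NP-hardness).** Computing $OPT$ is NP-hard.

*Proof.* Numerical Matching with Target Sums is strongly NP-complete [8, SP17]. It asks whether three multisets $X,Y,Z$, each of $b$ positive integers, can be matched into $b$ triples with $x+y=z$. We may assume $\sum X+\sum Y=\sum Z$.

Take $d=2$ and $u=(\sum X,\sum Y,b)$. Associate the forms $v_0$, $v_1$ and $v_0+v_1$ with $X$, $Y$ and $Z$, respectively. For each form $\psi$ with multiset $\Psi$, and each integer $0\le\tau\le\max\Psi$, add this constraint: the number of parts with $\tau v_2-\psi(v)<0$ is at most the number of elements of $\Psi$ exceeding $\tau$.

A matching gives a decomposition of weight $b$, with parts $(x,y,1)$. Conversely, the constraints with $\tau=\max\Psi$ exclude parts of level zero. A decomposition of weight at most $b$ therefore has $b$ parts of level 1. Their sorted $\psi$-values are bounded termwise by the sorted elements of $\Psi$ and have the same sum, so they equal $\Psi$. This gives a matching.

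Lemma 10 either rejects the instance or builds a table of polynomial size. In the latter case a matching exists exactly when $OPT\le\sigma^2(b+1/2)$. ∎

**Remark 1.** The algorithms in [12] also accept a cap $M'$ on the bucket size. With $M'=3\sigma/2$, the reduction above shows that deciding whether any valid setting meets a cap is NP-hard. Our guarantees are accordingly stated for the uncapped problem, which is Definition 4 of [12].

### 6.3 Approximate Solutions

We reduce from independent set. By Zuckerman [16], it is NP-hard to distinguish $N$-vertex graphs with an independent set of size at least $N^{3/4}$ from those with none larger than $N^{1/4}$.

Fix such a graph and an integer $2\le k\le N^{1/5}$. Put $b=\lceil N^{3/4}\rceil$, $\Delta=\lceil\log N\rceil+2$ and $d=2^{22}k\Delta$. The next lemma is the standard random construction of an expander.

**Lemma 11 (Expanding sets).** In time $2^{O(k\log^2N)}$ we can assign to each vertex $p$ a set $\Gamma(p)\subseteq\{0,\dots,d-1\}$ of size $\Delta$, such that the union $\Gamma(X)$ has size at least $0.9\Delta|X|$ for every set $X$ of at most $4k$ vertices.

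*Proof.* Split the coordinates into $\Delta$ equal blocks, and let each vertex choose a random coordinate in each block. For $|X|=r\le4k$, each of the $\Delta r$ choices repeats an earlier one with conditional probability at most $2^{-20}$. So $X$ fails with probability at most $2^{\Delta r}2^{-2\Delta r}$. The expected number of failing sets is at most $\sum_{r\ge1}N^r2^{-\Delta r}<1$.

Each failure event depends on at most $4k\Delta$ choices. The method of conditional expectations, with each probability computed by enumeration, therefore runs in the stated time. ∎

Let $\chi_p$ be the indicator vector of $\Gamma(p)$, extended by a level coordinate equal to 1. For every $\ell\in\{-\Delta,\dots,\Delta\}^{d+1}$, consider the vertices $p$ with $\ell\cdot\chi_p<0$. If there are none, impose $(\ell,0)$. If they form a nonempty clique, impose $(\ell,1)$.

**Lemma 12 (Gap).** (i) If the graph has an independent set of size $b$, then some $u\in\{0,\dots,b\}^d\times\{b\}$ has a decomposition of weight $b$. (ii) If any such $u$ has a decomposition of weight at most $kb/2$, then the graph has an independent set of size at least $b/(10k^2)$.

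*Proof.* For (i), use the vectors $\chi_p$ of the independent set as the parts. An independent set meets each clique at most once.

For (ii), define the *closure* of a vertex set $X$ by
$$cl(X)=\{p:|\Gamma(p)\cap\Gamma(X)|\ge\Delta/2\}\supseteq X.$$
We claim that
$$|cl(X)|\le1.25|X|\qquad\text{whenever }|X|\le2k. \tag{6}$$
Indeed, if $X\subseteq X'\subseteq cl(X)$ and $|X'|\le4k$, expansion gives $0.9|X'|\le|X|+(|X'|-|X|)/2$. So $|X'|\le1.25|X|<4k$, and (6) follows.

Parts of level above $k$ have total level at most $b/2$. Hence at least $b/(2k)$ parts have a level in $[1,k]$. Call these parts *low*. We label each low part by a vertex and show that few pairs of labels are adjacent.

**Labels.** Let $v$ be low, let $W$ be its support among the first $d$ coordinates, and let $X=\{p:\Gamma(p)\subseteq W\}$. The form $\Delta v_d-\sum_{j<d}v_j$ vanishes on all $\chi_p$, so the constraints make it vanish on $v$. Thus $1\le|W|\le\Delta k$, and expansion gives $|X|\le k/0.9$.

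Moreover, $W=\Gamma(X)$. Otherwise take $j\in W\setminus\Gamma(X)$. Let $\ell$ be $-1$ at $j$, $1$ at the non-level coordinates outside $W$, and zero elsewhere. This $\ell$ is nonnegative on all $\chi_p$ and negative on $v$, which violates $(\ell,0)$. In particular, $X$ is nonempty.

Put $\bar X=cl(X)$. Call a coordinate *shared* if it lies in $\Gamma(p)$ for at least two vertices $p\in\bar X$. By expansion, at most $0.2\Delta|\bar X|\le\Delta|X|/4$ pairs $(p,j)$ have $p\in\bar X$ and $j\in\Gamma(p)$ shared. So some $p\in X$ has at most $\Delta/4$ shared coordinates. Choose it as the *label* of $v$. Two applications of (6) give $|cl(\bar X)|\le2k$.

**Pairs of labels.** Let $v'$ be another low part, with corresponding $W',X',\bar X'$ and label $p'$. We rule out the following two cases:

- (a) $p=p'$;
- (b) $p$ and $p'$ are adjacent, $p\notin cl(\bar X')$ and $p'\notin cl(\bar X)$.

In either case, some $j\in\Gamma(p)$ belongs to no other vertex of $\bar X\cup\bar X'$. This is because at most $\Delta/4+\Delta/4$ coordinates of $\Gamma(p)$ are excluded in case (a), and fewer than $\Delta/4+\Delta/2$ in case (b). Choose $j'\in\Gamma(p')$ in the same way.

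Let $\ell$ be $-1$ on $\{j,j'\}$, $2$ at the non-level coordinates outside $W\cup W'$, and zero elsewhere. It is negative on both $v$ and $v'$.

Suppose $\ell\cdot\chi_r<0$ for a vertex $r$. Then $\Gamma(r)\subseteq W\cup W'$, so at least half of $\Gamma(r)$ lies in $W$ or at least half lies in $W'$. Hence $r\in\bar X\cup\bar X'$. Also $\Gamma(r)$ contains $j$ or $j'$, so $r\in\{p,p'\}$. Therefore $(\ell,0)$ or $(\ell,1)$ is a constraint, and the parts $v,v'$ violate it.

**Counting.** By (a), the labels are distinct. Let $H\ge b/(2k)$ be their number. By (b), every edge between labels has one endpoint in the set $cl(\bar X)$ associated with the other. So the labels span at most $2kH$ edges. By Turán's theorem they contain an independent set of size at least $H/(4k+1)\ge b/(10k^2)$. ∎

**Theorem 5 (Hardness of approximation).** Consider a deterministic quasi-polynomial algorithm for the optimal bucket setting problem.

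1. For any fixed $0<\epsilon<1$, its ratio cannot be $O(\log^{1-\epsilon}n)$ unless NP has quasi-polynomial algorithms.
2. Its ratio cannot be $o(\log n/(\log\log n)^2)$ unless 3-SAT has subexponential algorithms, contrary to ETH.

*Proof.* Apply Lemma 10 with $U=(d+1)N$ to each of the $(b+1)^d$ choices of $u$. This takes time $2^{O(k\log^2N)}$, and every resulting table has $\log n=\Theta(k\log^2N)$.

Run the algorithm on all these tables, and suppose its ratio on them is at most $k/4$. If the graph has an independent set of size $b$, then by Lemma 12(i) some output has weight at most
$$\frac k4\Big(b+\frac14\Big)+\frac14\le\frac{kb}2.$$
If the graph has no independent set larger than $N^{1/4}$, Lemma 12(ii) excludes such an output, because $b/(10k^2)>N^{1/4}$ for large $N$. We can therefore distinguish the two cases in time $2^{(k\log N)^{O(1)}}$.

For item 1, take $k=\lceil(\log N)^{3/\epsilon}\rceil$. The ratio is $O((k\log^2N)^{1-\epsilon})=o(k)$, and the time is quasi-polynomial in $N$.

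For item 2, take $k=\lceil N^\gamma\rceil$ for a fixed $0<\gamma<1/5$. Then $\log\log n=\Theta(\log N)$, so the ratio is again $o(k)$. The time is $2^{N^{O(\gamma)}}$. Since $\gamma$ can be arbitrarily small and $N$ is polynomial in the size of the original 3-SAT instance, this gives a subexponential algorithm for 3-SAT. ∎

## 7. Conclusion

An optimal two-size bucket setting can lose a polynomial factor against the unrestricted optimum. For fixed $q$, the worst-case factor with $q$ sizes is $n^{\Theta(1/q)}$, and polylogarithmically many sizes reduce it to $O(\log n\log\log n)$. Unless NP has quasi-polynomial algorithms, the best ratio attainable in quasi-polynomial time is $(\log n)^{1\pm o(1)}$. These are worst-case results, and their exponents have not been tuned for practical use. Whether a polylogarithmic ratio is attainable in polynomial time remains open.
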